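# Rates of convergence for restricted simplicial decomposition with binding nonlinear constraints

Claude

*Autonomous unpublished manuscript*

The restricted simplicial decomposition algorithm of Ventura and Hearn retains at most $r$ columns. Its finite convergence theorem excludes binding nonlinear constraints. We determine its rate, up to logarithmic factors, on a class of problems where such constraints do bind. Suppose the data are twice continuously differentiable, the solution is nondegenerate, and the binding constraints are positively curved along their tangent space, of dimension $\nu\ge1$. If $r\ge\nu+2$, the error after $k$ cycles is $O(k^{-2}(\log k)^{2\nu+2})$ in two cases: only one constraint is binding, or the curvature of the objective dominates that of the constraints and the box in the subproblem is small. In the second case, with basic subproblem solutions, every infinite run has error $\Omega(k^{-2})$, and the error is $\Theta(1/k)$ when $r=1$. Outside the two cases the error is $O(1/k)$, and this can be sharp for every $r$.

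## 1. Introduction

Ventura and Hearn (1993) carried restricted simplicial decomposition (Hearn, Lawphongpanich and Ventura, 1985) over to problems with convex constraints. Their algorithm, RSDCC, obtains a feasible column from the linear program of Topkis and Veinott (1967) and then minimizes the objective over a simplex built from at most $r$ columns and one earlier iterate. They proved global convergence, without a rate. They also proved finite convergence when the solution is unique, no nonlinear constraint is binding, the box in the subproblem is small, and $r$ exceeds the dimension of the optimal face. They expected the retained columns to help when nonlinear constraints bind as well, and supported this by computation.

This paper proves that expectation for a class of problems, with the algorithm unchanged. The optimal face is replaced by the tangent space of the binding constraints, of dimension $\nu\ge 1$, and the solution is assumed nondegenerate with positively curved constraints. The main result, Theorem 4.1, gives the error bound $O(k^{-2}(\log k)^{2\nu+2})$ for $r\ge\nu+2$. It applies if exactly one constraint is binding. It also applies with several binding constraints if the objective is sufficiently curved and the box is small. In the latter case, when basic subproblem solutions are used, Section 5 shows that the exponent 2 is exact on every infinite run, while $r=1$ gives exponent 1. Section 5 also shows that the two cases cannot simply be dropped. Two shorter results complete the picture. Section 3 adds the rate $O(1/k)$ to the global theorem for smooth convex problems with a Slater point. Section 6 shows that, with positively curved constraints, a simple rule for shrinking the box gives a linear rate.

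We know of no earlier rate for RSDCC with $r>1$. The closest work is that of Pironneau and Polak (1973), who showed that the underlying line search method can be sublinear and obtained linear rates by changing the subproblem. García, Marín and Patriksson (2003) give conditions for asymptotic and finite convergence of general column generation schemes. For Frank–Wolfe methods, corrective steps give a linear rate on polytopes (Lacoste-Julien and Jaggi, 2015). On strongly convex sets the rate is $O(k^{-2})$ (Garber and Hazan, 2015), and Pokutta (2026) shows that full correction does not improve this dimension-free bound, although another method attains $O(k^{-4})$. Those results assume a strongly convex objective and exact linear minimization over the feasible region itself. They do not apply to RSDCC, which solves only a linearized problem and truncates the resulting step.

The proof of Theorem 4.1 follows the columns whose weights stay positive. Fujishige, Kitahara and Végh (2022) use an idea of this kind for least squares over polyhedra. Here every column is eventually dropped, and the new ingredient is a lower bound on the volume of the master simplex. The $1/k$ lower bounds adapt the argument of Canon and Cullum (1968).

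## 2. Problem formulation and the RSDCC algorithm

The problem is

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0\ \ (j=1,\dots,q),\qquad Ax\le b,\tag{2.1}$$

with $x\in\mathbb R^n$. Its feasible region is $S$, the rows of $A$ are $a^i$, and $x^*$ is an optimal solution. Inner products are written by concatenation, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.1.** All functions are continuously differentiable on $\mathbb R^n$, $f$ is pseudoconvex, and each $g_j$ is convex.

**Assumption 2.2.** $S$ is bounded, with diameter $R>0$.

**Assumption 2.3.** There are $x^\circ\in S$ and $\beta>0$ with $g_j(x^\circ)\le-\beta$ for all $j$.

**RSDCC Algorithm** (Ventura and Hearn, 1993).

*Step 0.* Choose $x^0\in S$, an integer $r\ge1$ and $\mu>0$. Put $\bar x=x^0$, $W_x^0=\{x^0\}$, $W_s^0=\emptyset$ and $k=0$. Throughout, $W^k=W_s^k\cup W_x^k$.

*Step 1 (subproblem).* Stop if $\nabla f(x^k)=0$. Otherwise let $(z^k,d^k)$ minimize $z$ subject to

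$$\begin{aligned}
&\nabla f(x^k)d\le\|\nabla f(x^k)\|z,\\
&g_j(x^k)+\nabla g_j(x^k)d\le\|\nabla g_j(x^k)\|z\quad(j=1,\dots,q),\\
&A(x^k+d)\le b,\qquad\|x^k+d-\bar x\|_\infty\le\mu .
\end{aligned}$$

Stop if $z^k\ge0$. Otherwise let $\alpha_k$ be the largest $\alpha\in[0,1]$ with $x^k+\alpha d^k\in S$, and form the *column* $y^k=x^k+\alpha_kd^k$.

(i) If $|W_s^k|<r$, add $y^k$ to $W_s^k$ and keep $W_x^k$.

(ii) If $|W_s^k|=r$, exchange $y^k$ for a member of $W_s^k$ having least weight in $x^k$, and replace $W_x^k$ by $\{x^k\}$.

*Step 2 (master problem).* Let $x^{k+1}$ minimize $f$ over the convex hull of the two updated sets. Delete the members having zero weight in $x^{k+1}$, and call the remaining sets $W_s^{k+1}$ and $W_x^{k+1}$.

*Step 3.* If $\|x^{k+1}-\bar x\|_\infty>\frac12\mu$, put $\bar x=x^{k+1}$. Return to Step 1 with $k+1$ in place of $k$.

In place of Assumption 2.3, Ventura and Hearn require linear independence of the binding nonlinear gradients on $S$. Under that condition, $z^0<0$ makes $x^0+\alpha d^0$ a Slater point for small $\alpha>0$. Hence Assumption 2.3 holds whenever their algorithm moves at all. It cannot be omitted: for $\min\{x_2:x_1^2\le1,\ x_1\ge1,\ |x_2|\le1\}$ the algorithm stops at every feasible point.

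We write

$$p^k=\nabla f(x^k),\quad\zeta_k=-z^k,\quad e_k=\|x^k-x^*\|,\quad h_k=f(x^k)-f(x^*),\quad\Delta_k=h_k-h_{k+1}.$$

The box admits every $d$ with $\|d\|\le\frac12\mu$, and $\zeta_k\le\|d^k\|\le D:=\frac32\mu\sqrt n$. Members of $W^k$ are labelled by the cycle that created them, so a deleted member never returns.

The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. Up to and including Lemma 4.2, and in Lemma 5.1, they depend only on the problem and $\mu$. Elsewhere they may also depend on the run.

The first lemma is the usual invariant of simplicial decomposition (Wolfe, 1976; von Hohenbalken, 1977).

**Lemma 2.1.** *The set $W^k$ is affinely independent, and $p^k(y-x^k)=0$ for all $y\in\operatorname{aff}W^k$. If cycle $k$ does not stop, then $\Delta_k>0$ and $y^k\in W^{k+1}$.*

**Proof** (by induction). The first two claims are clear for $k=0$. Assume them for $k$, and let $z^k<0$. By Assumption 2.3, a constraint with $g_j(x^k)=0$ has a nonzero gradient, so $\nabla g_j(x^k)d^k<0$. Thus $\alpha_k>0$ and $p^k(y^k-x^k)<0$.

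The points of the master problem other than $y^k$ lie in the hyperplane $p^k(y-x^k)=0$. They are affinely independent; in case (ii) this is because $x^k$ has positive weight on the exchanged column. Adding $y^k$ preserves independence.

The master simplex contains $[x^k,y^k]$, so $\Delta_k>0$. By pseudoconvexity $f\ge f(x^k)$ on the hyperplane, so $y^k$ has positive weight in $x^{k+1}$. Finally, $x^{k+1}$ minimizes $f$ over $\operatorname{conv}W^{k+1}$ and lies in its relative interior, which gives the orthogonality for $k+1$. □

## 3. Global convergence

On the set of points within distance $R+D$ of $S$, let $G$ bound the norms of all gradients, and let $\omega$ be a common nondecreasing modulus of continuity for them. We say that the gradients are Lipschitz if one can take $\omega(t)=Lt$. For $\alpha\in[0,1]$ the subproblem gives

$$f(x^k+\alpha d^k)\le f(x^k)-\alpha\zeta_k\|p^k\|+\alpha D\,\omega(\alpha D),\tag{3.1}$$

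$$g_j(x^k+\alpha d^k)\le(1-\alpha)g_j(x^k)-\alpha\zeta_k\|\nabla g_j(x^k)\|+\alpha D\,\omega(\alpha D).\tag{3.2}$$

Convexity gives $g_j(x)-R\|\nabla g_j(x)\|\le g_j(x^\circ)\le-\beta$ for $x\in S$. Therefore

$$g_j(x)\le-\beta/2\quad\text{or}\quad\|\nabla g_j(x)\|\ge\beta/(2R).\tag{3.3}$$

The first inequality below is a standard device for normalized gradients (Nesterov, 2004).

**Lemma 3.1.** *Let $x^k$ be nonoptimal and put $\psi_k=p^k(x^k-x^*)/\|p^k\|$. Then $h_k/G\le\psi_k\le e_k$ and*

$$\zeta_k\ge\psi_k\min\{1,\mu/(3e_k)\}\min\{1/2,\beta/(2RG)\}.$$

**Proof.** Pseudoconvexity gives $p^k\ne0$ and $\psi_k>0$, and clearly $\psi_k\le e_k$. The point $x^*+\psi_kp^k/\|p^k\|$ lies in the hyperplane $p^k(y-x^k)=0$, where $f\ge f(x^k)$. Hence $h_k\le G\psi_k$.

Let $v=x^*+\frac{\psi_k}{2R}(x^\circ-x^*)\in S$. Then $\|v-x^k\|\le\frac32e_k$, $\ p^k(v-x^k)\le-\frac12\psi_k\|p^k\|$, and

$$g_j(x^k)+\nabla g_j(x^k)(v-x^k)\le g_j(v)\le-\beta\psi_k/(2R).$$

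Use $d=t(v-x^k)$ with $t=\min\{1,\mu/(3e_k)\}$ in the subproblem, noting that $g_j(x^k)\le0$. □

**Theorem 3.1.** *Under Assumptions 2.1–2.3, for every $r$ and $\mu$, RSDCC either stops at an optimal solution or satisfies $h_k\to0$. If the gradients are Lipschitz, and $f$ is convex or has no stationary point in $S$, then $h_k=O(1/k)$.*

**Proof.** Lemma 3.1 gives $\zeta_k\ge c\psi_k\ge ch_k$, so the algorithm stops only at a solution. By (3.2) and (3.3), $\alpha_k\ge\alpha$ whenever

$$\alpha\le\min\{1,\beta/(2GD)\}\quad\text{and}\quad D\,\omega(\alpha D)\le\beta\zeta_k/(2R).$$

Suppose $h_k$ stays above a positive number. Then so do $\zeta_k$ and $\alpha_k$, and so does $\|p^k\|$, by pseudoconvexity and compactness. By (3.1), a fixed small $\alpha$ then gives a fixed decrease in every cycle, which is impossible.

With Lipschitz gradients the displayed conditions give

$$\alpha_k\ge c\zeta_k.\tag{3.4}$$

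Under either hypothesis on $f$ we have $\zeta_k\|p^k\|\ge c\psi_k\|p^k\|\ge ch_k$. Taking $\alpha$ to be a small multiple of $h_k$ in (3.1) yields $\Delta_k\ge ch_k^2$. Thus $1/h_{k+1}\ge1/h_k+c$. □

If the gradients are Lipschitz and $f$ has no stationary point in $S$, taking $\alpha$ to be a small multiple of $\zeta_k$ gives

$$\Delta_k\ge c\zeta_k^2.\tag{3.5}$$

## 4. Convergence with binding nonlinear constraints

Let $I$ and $J$ index the nonlinear and the linear constraints binding at $x^*$. Define

$$T=\{v:\nabla g_j(x^*)v=0\ (j\in I),\ a^iv=0\ (i\in J)\},\qquad\nu=\dim T.$$

Two further assumptions are in force in this section and the next.

**Assumption 4.1.** The functions are twice continuously differentiable, $I\ne\emptyset$ and $\nu\ge1$. The gradients of the constraints in $I$ and $J$ are linearly independent at $x^*$, and their Kuhn–Tucker multipliers $\lambda_j$ and $\eta_i$ are positive.

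**Assumption 4.2.** The matrix $\sum_{j\in I}\lambda_j\nabla^2g_j(x^*)$ is positive definite on $T$.

The second assumption holds if a single binding constraint is strongly convex. The first implies $\nabla f(x^*)\ne0$. Since a stationary point of $f$ is an unconstrained minimizer, $f$ then has none in $S$. So (3.4) and (3.5) apply.

Translations, and positive scalings of the functions, do not affect the algorithm. We therefore normalize so that

$$x^*=0,\qquad\|\nabla f(0)\|=\|\nabla g_j(0)\|=1\quad(j\in I).$$

With this normalization put

$$Q_0=\nabla^2f(0),\quad Q_j=\nabla^2g_j(0),\quad Q=Q_0+\sum_{j\in I}\lambda_jQ_j,\quad\Lambda=1+\sum_{j\in I}\lambda_j.$$

For $v\in T$ we have $\nabla f(0)v=0$, so $f(tv)\ge f(0)$ and $vQ_0v\ge0$. Hence

$$\sigma:=\min\{vQv:v\in T,\ \|v\|=1\}>0.$$

Write $y=y_T+y_N$ with $y_T\in T$ and $y_N\perp T$. Let $\ell(y)=\nabla f(0)y$ and $\ell_j(y)=-\nabla g_j(0)y$. The Kuhn–Tucker equation reads

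$$\ell(y)=\sum_{j\in I}\lambda_j\ell_j(y)+\sum_{i\in J}\eta_i(-a^iy),\tag{4.1}$$

and every term on the right is nonnegative on $S$.

**Lemma 4.1.** *There is a constant $K$ such that, for $x,y\in S$:*

(i) *$\|y_N\|\le K\ell(y)$ and $\|y\|^2\le C\ell(y)$.*

(ii) *$c\,\ell(y)\le f(y)-f(0)\le C\ell(y)$.*

(iii) *If $\nabla f(x)(y-x)\le0$, then $\ell(y)\le C\ell(x)$.*

**Proof.** The first bound in (i) follows from (4.1), because the binding gradients span $T^\perp$. Taylor expansion of $\sum_I\lambda_jg_j(y)\le0$ and Assumption 4.2 give

$$\ell(y)\ge\sum_I\lambda_j\ell_j(y)\ge c\|y\|^2-C\|y_N\|\|y\|-o(\|y\|^2).$$

Together with the first bound, this proves the second near $0$. Applying it to $ty$, for a fixed small $t>0$, proves it on all of $S$.

The upper bound in (ii) follows from (i). For the lower bound, $f$ is quasiconvex, so for a fixed small $t>0$,

$$f(y)-f(0)\ge f(ty)-f(0)\ge t\ell(y)-\tfrac12Lt^2\|y\|^2\ge\tfrac12t\,\ell(y).$$

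For (iii),

$$\ell(y)\le\ell(x)+L\|x\|\|y-x\|\le C\ell(x)+C\sqrt{\ell(x)\ell(y)},$$

and the claim follows. □

In particular $x^*$ is unique, and Lemma 2.1 gives

$$ch_k\le e_k\le C\sqrt{h_k},\qquad\|y\|\le C\sqrt{h_k},\quad\|y_N\|\le Ch_k\quad\text{for }y\in W^k\cup\{y^k\}.\tag{4.2}$$

In an infinite run $0\notin W^k$. So (4.2) shows that every member of $W^k$ is eventually deleted.

Fix $\mu^*>0$ so small that $\mu^*K(\|Q\|+\sigma)\le1$ and that the nonbinding constraints, linearized at $0$, hold strictly on the ball $\|v\|\le\mu^*$. The main theorem covers the following two cases.

**Case A.** Exactly one constraint is binding, that is, $|I|=1$ and $J=\emptyset$. The value of $\mu$ is arbitrary.

**Case B.** $\sigma>3\sqrt n\,\Lambda\max_{j\in I}\|Q_j\|$ and $\mu\le\mu^*$.

Case B allows several binding constraints of either type. Its curvature inequality can always be produced by adding a large multiple of $\|x-x^*\|^2$ to a convex objective, since this changes neither $\Lambda$ nor the $Q_j$ with $j\in I$.

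**Lemma 4.2.** *Let $0<\tau<\frac12\min\{\mu,\mu^*\}$. Whenever $e_k>0$ is sufficiently small,*

$$\zeta_k\ge\tau\sigma e_k/\Lambda\qquad\text{and}\qquad\Delta_k\ge ce_k^2.\tag{4.3}$$

*In Case B, also $\ell_j(x^k+d^k)\ge ce_k$ for $j\in I$.*

**Proof.** Write $x=x^k$ and $e=e_k$. Let $v=-\tau x_T/\|x_T\|$, with $v=0$ if $x_T=0$. Let $\theta=(\ell(x)-xQv)/\Lambda$. Then $\theta=O(e)$, and

$$\Lambda\theta\ge\|x_N\|/K-\tau\|Q\|\|x_N\|+\tau\sigma\|x_T\|\ge\tau\sigma e.$$

By linear independence there is a vector $u=O(e)$ with

$$a^iu=0\ \ (i\in J),\qquad\nabla g_j(0)u=-\theta-xQ_jv\ \ (j\in I).$$

Put $d=-x+v+u$. Taylor expansion and (4.1) give

$$\begin{aligned}
g_j(x)+\nabla g_j(x)d&=\nabla g_j(0)u+xQ_jv+o(e)=-\theta+o(e)\qquad(j\in I),\\
\nabla f(x)d&=-\ell(x)+\sum_I\lambda_j(\theta+xQ_jv)+xQ_0v+o(e)=-\theta+o(e).
\end{aligned}$$

The rows in $J$ hold with equality. The box and the nonbinding rows hold for small $e$, because $d=v+O(e)$. The norms of $\nabla f(x)$ and of $\nabla g_j(x)$, $j\in I$, tend to 1. Therefore $\zeta_k\ge\tau\sigma e/\Lambda-o(e)$. Running the argument with a slightly larger $\tau$ absorbs the error term. The bound on $\Delta_k$ follows from (3.5).

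For $j\in I$, the inequality $\ell_j(x)\ge-g_j(x)$ and row $j$ of the subproblem give

$$\ell_j(x+d^k)\ge\|\nabla g_j(x)\|\zeta_k-D\|\nabla g_j(x)-\nabla g_j(0)\|\ge\Big(\frac{\tau\sigma}{\Lambda}-\tfrac32\mu\sqrt n\,\|Q_j\|-o(1)\Big)e.$$

In Case B the coefficient is positive when $\tau$ is close to $\frac12\mu$. □

For the rest of this section we consider an infinite run in Case A or B.

**Lemma 4.3.** *For all large $k$, $\ p^k(x^k-y^k)\ge c\,e_k\sqrt{h_k}$.*

**Proof.** We first show that, for some $\gamma>0$, the iterates eventually lie in the convex cone

$$\Gamma_\gamma=\{y:\ell_j(y)\ge\gamma\ell(y)\text{ for }j\in I\}.$$

In Case A this is immediate from (4.1).

In Case B, let Lemma 4.2 apply for all $k\ge k_0$. Since $p^kd^k<0$,

$$\ell(x^k+d^k)\le e_k+(\nabla f(0)-p^k)d^k\le Ce_k.$$

Hence $x^k+d^k\in\Gamma_\gamma$ for all $k\ge k_0$, provided $\gamma$ is small. Moreover $\ell_j(y^k)>0$ and $\ell_j(x^{k+1})>0$ for these $k$, because $\ell_j\ge0$ on $S$ and $y^k$ has positive weight in $x^{k+1}$. Choose $k_1$ so that every member of $W^{k_1}$ was created after cycle $k_0$. Decrease $\gamma$ until $W^{k_1}\subset\Gamma_\gamma$. If $k\ge k_1$ and $W^k\subset\Gamma_\gamma$, convexity puts $x^k$ and $y^k$ in $\Gamma_\gamma$, and hence also $W^{k+1}$. The claim follows by induction.

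Consequently $-g_j(x^k)\ge\ell_j(x^k)-Ce_k^2\ge ch_k-Ce_k^2$ for $j\in I$, while the other $g_j(x^k)$ stay away from zero. If $e_k^2/h_k$ is below a suitable small constant, then $g_j(x^k)\le-ch_k$ for all $j$, and (3.2) gives $\alpha_k\ge c\sqrt{h_k}$. Otherwise the same bound follows from (3.4) and (4.3). Finally,

$$p^k(x^k-y^k)\ge\alpha_k\|p^k\|\zeta_k\ge c\,e_k\sqrt{h_k}.\qquad\square$$

The next lemma shows that the master simplex can be nearly flat only when the current iterate is much farther from $x^*$ than some earlier one.

**Lemma 4.4.** *Let $t$ be large. Let $y^{l_1},\dots,y^{l_s}$ be columns in $W^t$ with $l_1<\dots<l_s$, and let $\emptyset\ne V\subseteq W^{l_1}\cap W^t$. Put $m=\min\{e_{l_1},\dots,e_{l_s},e_t\}$ and*

$$\delta_i=\operatorname{dist}\big(y^{l_i},\ \operatorname{aff}(V\cup\{y^{l_1},\dots,y^{l_{i-1}}\})\big).$$

*Then*

$$\delta_1\cdots\delta_s\ge c\,h_t^{s/2}\,m/e_t.\tag{4.4}$$

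*If $v=\sum_y\kappa_yy$ with $\sum_y\kappa_y=0$, the sums running over $V\cup\{y^{l_1},\dots,y^{l_s}\}$, then*

$$|\kappa_y|\le\frac{C\,e_t\|v\|}{m\sqrt{h_t}}\qquad\text{for }y\notin V.\tag{4.5}$$

**Proof.** Since $t$ is large, so are all the $l_i$. Put $l_{s+1}=t$ and $m_i=\min_{j\ge i}e_{l_j}$.

Fix $i\le s$, and choose $l\in\{l_{i+1},\dots,l_{s+1}\}$ with $e_l=m_{i+1}$. Let $u$ be the point of the affine hull at which $\delta_i$ is attained. Then $u\in\operatorname{aff}W^{l_i}$, and both $u$ and $y^{l_i}$ lie in $\operatorname{aff}W^l$. Lemmas 2.1 and 4.3 give

$$c\,e_{l_i}\sqrt{h_t}\le p^{l_i}(u-y^{l_i})=(p^{l_i}-p^l)(u-y^{l_i})\le L(e_{l_i}+m_{i+1})\delta_i.$$

Also

$$\frac{e_{l_i}}{e_{l_i}+m_{i+1}}\ge\frac{\min\{e_{l_i},m_{i+1}\}}{2m_{i+1}}=\frac{m_i}{2m_{i+1}}.$$

Thus $\delta_i\ge c\sqrt{h_t}\,m_i/m_{i+1}$. The product telescopes, and $s\le n$, which proves (4.4).

For (4.5), fix $v^0\in V$ and let $\Pi$ project orthogonally onto $(V-v^0)^\perp$. Put $v^i=\Pi(y^{l_i}-v^0)$. Then

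$$\Pi v=\sum_i\kappa_{y^{l_i}}v^i,\qquad\|v^1\wedge\dots\wedge v^s\|=\delta_1\cdots\delta_s,$$

and $\|v^i\|\le C\sqrt{h_t}$ by (4.2). Cramer's rule gives $|\kappa_{y^{l_i}}|\,\delta_1\cdots\delta_s\le C\|v\|h_t^{(s-1)/2}$. Now use (4.4). □

The first consequence explains the threshold $\nu+2$.

**Lemma 4.5.** *If $t$ is large and $|W_s^t|\ge\nu+2$, then $\Delta_t\ge ch_t$.*

**Proof.** Choose columns $y^{l_0},\dots,y^{l_{\nu+1}}$ of $W^t$ in order of creation. Apply (4.4) with $V=\{y^{l_0}\}$ and $s=\nu+1$. By (4.2), $m\ge ch_t$. So the exterior product of the $\nu+1$ vectors $y^{l_i}-y^{l_0}$ has norm at least $c\,h_t^{(\nu+3)/2}/e_t$.

Now split each vector into its components in $T$ and $T^\perp$, and expand the product. The term with all factors in $T$ vanishes, since $\dim T=\nu$. By (4.2), every other term has norm at most $Ch_t^{(\nu+2)/2}$. Hence $e_t\ge c\sqrt{h_t}$, and (4.3) completes the proof. □

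Theorem 3.1 guarantees only a decrease of order $h_k^2$ per cycle. We now show that replacing the whole simplex forces a decrease of order $h_k^{3/2}$, and that such a decrease cannot be postponed for long.

**Lemma 4.6.** *Let $r\ge\nu+2$. There is an $\varepsilon>0$ such that, for every large $k$, some index $k'\le k+C(\log(1/h_k))^{\nu+1}$ satisfies $h_{k'}<h_k-\varepsilon h_k^{3/2}$.*

**Proof.** Write $h=h_k$ and let $0<\varepsilon\le1$. The constants below do not depend on $\varepsilon$. The set

$$\mathcal K=\{t\ge k:\ h_{t+1}\ge h-\varepsilon h^{3/2}\}$$

is a finite interval of integers. It suffices to bound its size, for we may then take $k'=k+|\mathcal K|+1$.

For $t\in\mathcal K$ we have $h/2\le h_t\le h$, $\ e_t\ge ch$ and $\Delta_t\le h^{3/2}$. Lemma 4.5 then gives $|W_s^t|\le\nu+1<r$. So Step 1(ii) is not used, and

$$W^{t+1}\subseteq W^t\cup\{y^t\},\qquad|W^t|\le\nu+2\qquad(t\in\mathcal K).\tag{4.6}$$

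*(a) The weight of new columns.* For $i\le j$ in $\mathcal K$, let $m_{ij}=\min_{i\le t\le j}e_t$, and let $\theta_{ij}$ be the total weight of $W^j\setminus W^i$ in $x^j$. We claim that if $W^t\cap W^i\ne\emptyset$ for $i\le t<j$, then

$$\theta_{ij}\le\frac{C(h_i-h_{j+1})}{m_{ij}\sqrt h}.\tag{4.7}$$

Fix $t$ with $i\le t<j$, and put $E_t=\Delta_t+\Delta_{t+1}$. By (4.3), $(e_t+e_{t+1})^2\le CE_t$. Let $w_y^t$ be the weight of $y$ in $x^t$, and let $\xi$ be the weight of $y^t$ in $x^{t+1}$. By Lemma 2.1,

$$\xi\,p^t(x^t-y^t)=p^t(x^t-x^{t+1})\le\Delta_t+\tfrac12L(e_t+e_{t+1})^2\le CE_t.$$

So Lemma 4.3 gives $\xi\le CE_t/(e_t\sqrt h)$. Consider

$$v=x^{t+1}-(1-\xi)x^t-\xi y^t=\sum_{y\in W^t}\kappa_yy,\qquad\kappa_y=w_y^{t+1}-(1-\xi)w_y^t.$$

The coefficients sum to zero, and

$$\|v\|\le e_t+e_{t+1}+C\xi\sqrt h\le CE_t/e_t.$$

Apply (4.5) with $V=W^t\cap W^i$. The factor $e_t$ cancels, leaving $|\kappa_y|\le CE_t/(m_{ij}\sqrt h)$ for $y\in W^t\setminus W^i$. Therefore

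$$\theta_{i,t+1}=\xi+(1-\xi)\theta_{it}+\sum_{y\in W^t\setminus W^i}\kappa_y\le\theta_{it}+\frac{CE_t}{m_{ij}\sqrt h}.$$

Summing over $t$, with $\theta_{ii}=0$, proves (4.7).

If there were a first $j\in\mathcal K$ with $W^j\cap W^k=\emptyset$, then (4.7) would give $1=\theta_{kj}\le C\varepsilon$. Fix $\varepsilon$ small enough to exclude this. Some member of $W^k$ then belongs to $W^t$ for every $t\in\mathcal K$.

*(b) How long members can stay.* Let $P_s$ be the largest number of consecutive indices $t\in\mathcal K$ for which the sets $W^t$ have at least $s$ members in common, with $P_s=0$ if there are none. By (a), $P_1=|\mathcal K|$. Since $y^t\in W^{t+1}\setminus W^t$, (4.6) gives $P_{\nu+2}\le1$. The lemma will therefore follow from

$$P_s\le C\log(1/h)\,(P_{s+1}+1)\qquad(1\le s\le\nu+1).\tag{4.8}$$

Let $B$ be a set of $s$ members that stays in $W^t$ for $P_s$ consecutive indices of $\mathcal K$. Let $u$ be the point of $\operatorname{conv}B$ nearest to $0$, and put $\delta=\|u\|$. Divide these indices into $N$ consecutive blocks of $P_{s+1}+1$ indices each, and a shorter remainder. For block number $a$, let $m_a$ be the least value of $e_t$ in it, and put

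$$M_a=m_a(m_a+\delta).$$

Suppose block $a$ runs from $i$ to $j$. By the definition of $P_{s+1}$, we have $W^i\cap W^j=B$. Thus $x^j$ has weight $1-\theta_{ij}$ on $B$, and (4.2) gives $\delta\le e_j+C\theta_{ij}\sqrt h$. Using (4.7), $m_a\le e_j$ and $e_j^2\le C\Delta_j$, we obtain

$$M_a\le C(h_i-h_{j+1}).\tag{4.9}$$

In the other direction, let $t<t'$ be any two of the $P_s$ indices. Since $u$ lies in both $\operatorname{aff}W^t$ and $\operatorname{aff}W^{t'}$, Lemma 2.1 gives

$$p^t(x^t-x^{t'})=(p^t-p^{t'})(u-x^{t'}).$$

Consequently

$$h_t-h_{t'}\le p^t(x^t-x^{t'})+\tfrac12L\|x^t-x^{t'}\|^2\le C(e_t+e_{t'})(\delta+e_t+e_{t'}).$$

Choose $t$ and $t'$ to attain $m_a$ and $m_{a'}$ in blocks $a<a'$. The right side is then at most $C(M_a+M_{a'})$. Summing (4.9) over the blocks strictly between them gives, with a fixed constant $C_1$,

$$M_{a+1}+\dots+M_{a'-1}\le C_1(M_a+M_{a'}).$$

So removing the two end blocks from any string of blocks multiplies the sum of the $M_a$ by at most $C_1/(C_1+1)$. The sum over all $N$ blocks is at most $Ch$, by (4.9), and each $M_a$ is at least $ch^2$. If $N\ge1$, it follows that

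$$ch^2\le\Big(\frac{C_1}{C_1+1}\Big)^{\lfloor(N-1)/2\rfloor}Ch.$$

Hence $N\le C\log(1/h)$. Since $P_s<(N+1)(P_{s+1}+1)$, this proves (4.8). □

**Theorem 4.1.** *Let Assumptions 2.1–2.3, 4.1 and 4.2 hold, and suppose that Case A or Case B applies. If $r\ge\nu+2$, then from every feasible starting point RSDCC either stops at $x^*$ or satisfies*

$$f(x^k)-f(x^*)=O\!\left(\frac{(\log k)^{2\nu+2}}{k^2}\right),\qquad\|x^k-x^*\|=O\!\left(\frac{(\log k)^{\nu+1}}{k}\right).$$

**Proof.** Consider an infinite run and a large $k$. We may suppose that $h_k>k^{-2}$, so that $\log(1/h_t)\le2\log k$ for all $t\le k$. Note that

$$(h-\varepsilon h^{3/2})^{-1/2}\ge h^{-1/2}+\varepsilon/2.$$

By Lemma 4.6, from a fixed index up to $k$, the quantity $h_t^{-1/2}$ therefore increases by at least $\varepsilon/2$ in every $C(\log k)^{\nu+1}$ cycles. Thus $h_k^{-1/2}\ge ck/(\log k)^{\nu+1}$. The second estimate follows from (4.2). □

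## 5. Lower bounds

The results of this section need one more assumption, which the simplex method satisfies.

**Assumption 5.1.** Each $(z^k,d^k)$ is an extreme point of the feasible region of the subproblem.

**Lemma 5.1.** *If $h_k>0$ is sufficiently small, then $\|d^k\|\ge c$ and $\alpha_k\le C\sqrt{h_k}$. If, in addition, the run is infinite and $x^{i+1}=x^i+t_id^i$ with $t_i\ge0$ for all $i\ge k$, then*

$$\sum_{i=k}^{k'-1}t_i\le C\sqrt{(k'-k)h_k}\qquad\text{for }k'>k.\tag{5.1}$$

**Proof.** At least $n+1$ rows of the subproblem are active. The row of $f$ and the rows in $I$ and $J$ number $n-\nu+1\le n$. So a box row or the row of a nonbinding constraint is active. In the first case $\|d^k\|\ge\frac12\mu$. In the second case $\|d^k\|\ge c$, because the slack at $x^k$ is bounded away from zero and $\zeta_k\le\|d^k\|$. Now (4.2) gives $\alpha_k\le C\|y^k-x^k\|\le C\sqrt{h_k}$.

Likewise $t_i\le C(e_i+e_{i+1})$, so $\sum_{i\ge k}t_i^2\le Ch_k$ by (4.3). The Cauchy–Schwarz inequality gives (5.1). □

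**Theorem 5.1.** *Let Assumptions 2.1–2.3, 4.1, 4.2 and 5.1 hold, and suppose that Case B applies. For every $r$:*

(i) *Every run started sufficiently close to $x^*$, but not at $x^*$, is infinite.*

(ii) *Every infinite run satisfies $h_k\ge c/k^2$ for all large $k$.*

(iii) *If $r=1$, every infinite run satisfies $c/k\le h_k\le C/k$ for all large $k$.*

**Proof.** When $h_k$ is small, Lemma 4.2 and (4.1) give $\ell(x^k+d^k)\ge0$. Hence

$$\ell(x^k+\alpha d^k)\ge(1-\alpha)\ell(x^k)\qquad(0\le\alpha\le1).\tag{5.2}$$

By Lemmas 4.1 and 5.1, $\ell(y^k)\ge\varphi(\ell(x^k))$, where $\varphi(t)=t-Ct^{3/2}$. This function is positive and increasing for small $t>0$.

Let $u_k=\min\{\ell(y):y\in W^k\}$. Since $\ell(x^k)\ge u_k$ and $W^{k+1}\subseteq W^k\cup\{x^k,y^k\}$, we obtain $u_{k+1}\ge\varphi(u_k)$. If $h_0>0$ is small, this holds from $k=0$ on, so $u_k$ stays positive and (i) follows.

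In any infinite run $u_k>0$, and the recursion gives $u_{k+1}^{-1/2}\le u_k^{-1/2}+C$ for large $k$. Since $h_k\ge cu_k$, this proves (ii).

If $r=1$, the master problem is a line search on $[x^k,y^k]$, so (5.1) applies. By (5.2), for large $i$ and $k\ge i$,

$$\ell(x^k)\ge\ell(x^i)\big(1-C\sqrt{(k-i)h_i}\big).$$

Hence there is a $\vartheta\in(0,1)$ with $h_k\ge\vartheta h_i$ whenever $i$ is large and $0\le k-i\le c/h_i$. Given a large $k$, let $i$ be the last index with $\vartheta h_i>h_k$. Then $i$ is large, $i<k$, and $k-i>c/h_i$. Therefore

$$h_k\ge\vartheta h_{i+1}\ge\vartheta^2h_i\ge\vartheta^2c/k.$$

The upper bound in (iii) is Theorem 3.1. □

The next theorem shows that Theorem 4.1 fails if Cases A and B are dropped.

**Theorem 5.2.** *Let Assumptions 2.1–2.3, 4.1, 4.2 and 5.1 hold, with $f$ linear and $J\ne\emptyset$. Fix any $r$ and $\mu$. If $x^0$ is sufficiently close to $x^*$ and $a^ix^0<b_i$ for some $i\in J$, then the run is infinite and $\limsup_kkh_k>0$.*

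**Proof.** By Lemma 2.1, $f$ is constant on $W^k$, so $x^{k+1}=y^k$. Lemma 5.1 gives $\alpha_k\le\frac12$ for all $k$. The slack $s_k=b_i-a^ix^k$ therefore satisfies

$$s_{k+1}\ge(1-\alpha_k)s_k\ge\exp(-2\alpha_k)s_k.$$

It stays positive, so the run is infinite. By (4.1) and Theorem 3.1, $\eta_is_k\le h_k\le C/k$. Hence $\sum_{t<k}\alpha_t\ge\frac12\log k-C$.

On the other hand, (5.1) gives $\sum_{k\le t<2k}\alpha_t\le C\sqrt{kh_k}$. If $kh_k\to0$, summing over dyadic intervals would give $\sum_{t<k}\alpha_t=o(\log k)$, a contradiction. □

An instance is $\min\{x_1+x_2:\|x\|^2\le1,\ x_2\ge0\}$ in $\mathbb R^3$, where $x^*=(-1,0,0)$ and $\nu=1$.

## 6. A variable box

The lower bounds concern a fixed $\mu$, as in the theory of Ventura and Hearn. Their experiments instead halve $\mu$ every 50 cycles, down to a threshold. Shrinking the region of a linear subproblem is a known way to obtain linear rates (Ferris and Zavriev, 1996; Garber and Hazan, 2016; Richtárik, Gruntkowska and Li, 2026). For RSDCC the following rule suffices.

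**Theorem 6.1.** *Let Assumptions 2.1–2.3 hold with Lipschitz gradients. Suppose that $\|y-x^*\|^2\le C\,\nabla f(x^*)(y-x^*)$ on $S$, as is the case under Assumptions 4.1 and 4.2. Modify Step 3 so that, whenever $\alpha_k<1$, it halves $\mu$ and puts $\bar x=x^{k+1}$. Then, for every $r$ and every initial $\mu$, $h_k\le C\vartheta^k$ for some $\vartheta<1$.*

**Proof.** Let $\mu_k$ be the box parameter in cycle $k$. Lemma 3.1 holds with $\mu_k$ in place of $\mu$. The growth hypothesis implies $\nabla f(x^*)\ne0$, so $\|p^k\|\ge c$. It is also the only part of Lemma 4.1(i) used in proving parts (ii) and (iii). Hence $e_k\le C\sqrt{h_k}$, $\ \|y^k-x^k\|\le C\sqrt{h_k}$, and

$$\zeta_k\ge c\min\{h_k,\mu_k\sqrt{h_k}\}.$$

If $\alpha_k<1$, then $g_j(x^k+d^k)>0$ for some $j$, while $\|d^k\|\le C\mu_k$. By (3.3) and row $j$ of the subproblem, either $\mu_k\ge c$ or $\zeta_k\le C\mu_k^2$. In both cases $\mu_k\ge c\sqrt{h_k}$. Since $\mu$ is halved only in such cycles, this bound holds for all $k$ with a smaller constant. Thus $\zeta_k\ge ch_k$, and at most $C(1+\log(h_0/h_k))$ of the first $k$ cycles halve $\mu$.

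If $\alpha_k=1$, then $\|d^k\|\le C\sqrt{h_k}$, so

$$f(x^k+\alpha d^k)\le f(x^k)-c\alpha h_k+C\alpha^2h_k.$$

A fixed small $\alpha$ gives $h_{k+1}\le(1-c)h_k$. Counting the cycles of both kinds yields $k\le C(1+\log(h_0/h_k))$. □

All the results assume exact solution of the subproblem and the master problem. The constants in Theorem 4.1 depend on the problem and the run, and the proof allows them to grow exponentially with $\nu$. We have not determined whether its logarithmic factor can be removed, or whether a value of $r$ below $\nu+2$ always suffices.

## References

M.D. Canon and C.D. Cullum, "A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm," *SIAM Journal on Control* 6 (1968) 509–516.

M.C. Ferris and S.K. Zavriev, "The linear convergence of a successive linear programming algorithm," Technical Report, Computer Sciences Department, University of Wisconsin (Madison, WI, 1996).

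S. Fujishige, T. Kitahara and L.A. Végh, "An update-and-stabilize framework for the minimum-norm-point problem," arXiv:2211.02560 (2022).

D. Garber and E. Hazan, "Faster rates for the Frank–Wolfe method over strongly-convex sets," in: *Proceedings of the 32nd International Conference on Machine Learning* (2015).

D. Garber and E. Hazan, "A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization," *SIAM Journal on Optimization* 26 (2016) 1493–1528.

R. García, A. Marín and M. Patriksson, "Column generation algorithms for nonlinear optimization, I: Convergence analysis," *Optimization* 52 (2003) 171–200.

D.W. Hearn, S. Lawphongpanich and J.A. Ventura, "Finiteness in restricted simplicial decomposition," *Operations Research Letters* 4 (1985) 125–130.

B. von Hohenbalken, "Simplicial decomposition in nonlinear programming algorithms," *Mathematical Programming* 13 (1977) 49–68.

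S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank–Wolfe optimization variants," arXiv:1511.05932 (2015).

Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, MA, 2004).

O. Pironneau and E. Polak, "Rate of convergence of a class of methods of feasible directions," *SIAM Journal on Numerical Analysis* 10 (1973) 161–174.

S. Pokutta, "The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets," arXiv:2612.16902 (2026).

P. Richtárik, K. Gruntkowska and H. Li, "Broximal gradient descent: A projection-free sister of projected gradient descent," arXiv:2605.08850 (2026).

D.M. Topkis and A.F. Veinott, "On the convergence of some feasible direction algorithms for nonlinear programming," *SIAM Journal on Control* 5 (1967) 268–279.

J.A. Ventura and D.W. Hearn, "Restricted simplicial decomposition for convex constrained problems," *Mathematical Programming* 59 (1993) 71–85.

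P. Wolfe, "Finding the nearest point in a polytope," *Mathematical Programming* 11 (1976) 128–149.
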